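\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The classical branch and bound algorithm\\ for the traveling salesman problem\\
is exponentially far from the direct type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a direct type algorithm, as defined by V.\,A.~Bondarenko, every comparison has an outcome
that discards at most one member of a given clique of feasible solutions.
A.\,N.~Maksimenko showed that in the branch and bound algorithm of Little, Murty, Sweeney and
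Karel for the asymmetric traveling salesman problem each of the two outcomes can discard two.
We prove that on $n$ cities the largest such number is $2^{\Theta(n)}$ and is within a
polynomial factor of the clique number. With ties disregarded, this holds for every exact
algorithm based on linear comparisons that begins by finding the row minima of the length matrix
through pairwise comparisons. We also prove that every algorithm satisfying Bondarenko's second
definition needs $2^{\Omega(n)}$ comparisons on some inputs whose $n$ shortest arcs form a tour.
\end{abstract}

\section{Introduction}

Clique numbers of the graphs of combinatorial polytopes are studied largely because they bound
from below the number of comparisons made by direct type algorithms (see, for
example,~\cite{BN,Nik}). This class goes back to a paper of Bondarenko from
1983~\cite{Bond83}. It has two definitions, which are distinguished by writing the second in
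quotation marks. In~\cite{Bond93,BM} the class was said to contain the branch and bound algorithm
of Little, Murty, Sweeney and Karel~\cite{Little} for the traveling salesman problem.
In 2014 Maksimenko showed that the Kuhn--Munkres assignment algorithm lies outside the
class~\cite{Max14}. In 2018 he did the same for the branch and bound algorithm~\cite{Max18},
in the work closest to ours. For the first definition he found, on five cities, a comparison and
a clique of four tours such that each outcome discards two of them, while the definition allows
one. For the second he found, on four cities, one input and one neighbor of the optimal tour
that no single comparison excludes.

These examples leave open whether the clique bound can be recovered by relaxing the definitions
or by implementing the method differently. We prove the following for the asymmetric problem on
$n$ cities, whose clique number we denote by $\omega_n$.

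If an algorithm begins by finding the row minima through pairwise comparisons of arc lengths, in
any order, then it has a comparison both of whose outcomes discard at least
$\omega_n/(2n^7)=2^{\Omega(n)}$ members of one clique (Theorem~\ref{th:first}). No algorithm can
exceed $\omega_n/2$. Here ties are disregarded, but for the algorithm of~\cite{Little} the
result also holds with ties counted as in~\cite{Max18}.

For the second definition no assumption on the form of the linear comparisons is needed. Every
``direct type'' algorithm makes $2^{\Omega(n)}$ comparisons on certain inputs whose $n$ shortest
arcs form a tour (Theorem~\ref{th:second}), although the usual relaxations solve these inputs
without branching. For the algorithm of~\cite{Little} and each $n\ge4$ we also give inputs on
which the definition fails for all neighbors of the optimal tour (Theorem~\ref{th:all}).

The exponential bounds require larger cliques than were available. The published lower bounds
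known to us for traveling salesman polytopes have exponent of order at most $\sqrt n$
(see~\cite{Bond83}, \cite[Theorem~2]{BN} and~\cite{MaxBQP}). We show that
$\omega_n=2^{\Theta(n)}$ (Theorem~\ref{th:clique}). We do not determine the base of the
exponential.

Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:direct} recalls the two
definitions. The cliques are constructed in Section~\ref{sec:clique}.
Sections~\ref{sec:first} and~\ref{sec:second} treat the first and the second definition,
respectively.

\section{Branch and bound algorithms for the traveling salesman problem}
\label{sec:alg}

An \emph{input} is a matrix $C=(c_{ij})$ of arc lengths of the complete digraph on
$[n]=\{1,\dots,n\}$, with $\infty$ on the diagonal. We allow real lengths; the inputs constructed
below range over open cones, so they can also be chosen integral. A \emph{tour} is a directed
Hamiltonian cycle. We identify a tour $x$ with its set of arcs and with its characteristic
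vector, and write $x(i)$ for the successor of $i$. Let $X_n$ be the set of tours. The problem
is to find $x\in X_n$ of least length $\langle x,C\rangle$. Note that if $x\ne y$ are tours, then
$|x\setminus y|\ge3$, since two paths can be joined into a tour in only one way.

Algorithm~\ref{alg} is the method of~\cite{Little} in the version analyzed in~\cite{Max18}.
The first call is $\mathrm{BranchBound}(C,\varnothing,0)$, and the length $\mathit{lopt}$ of the
best known tour is initially $\infty$. Minima are found by scanning in increasing order of
indices, the current minimum being replaced only by a strictly smaller entry. The
\emph{penalty} of a zero entry is the least other entry of its row plus the least other entry of
its column.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathrm{BranchBound}(M,\mathit{Arcs},\mathit{sum})$}
\label{alg}
Subtract from each row of $M$ its minimum, then from each column its minimum, and add all these
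minima to $\mathit{sum}$.\;
If $\mathit{sum}\ge\mathit{lopt}$, return.\;
Among the zeros of $M$ choose one, $(i,j)$, with the largest penalty.\;
If $M$ has three rows, complete $\mathit{Arcs}\cup\{(i,j)\}$ to a tour, and record it if it is
shorter than $\mathit{lopt}$. Otherwise obtain $M'$ by deleting row $i$ and column $j$ and putting
$\infty$ on the arc that would close the path of $\mathit{Arcs}\cup\{(i,j)\}$ through $(i,j)$
into a cycle, and call $\mathrm{BranchBound}(M',\mathit{Arcs}\cup\{(i,j)\},\mathit{sum})$.\;
Set $M[i,j]=\infty$ and call $\mathrm{BranchBound}(M,\mathit{Arcs},\mathit{sum})$.\;
\end{algorithm}

Our general results concern two features of this algorithm: how it starts, and how quickly it
solves the easiest inputs.

\begin{definition}\label{def:red}
An algorithm \emph{begins with reduction} if each of its runs starts with a sequence of
comparisons between two entries of $C$ whose outcomes determine, by transitivity, a least entry
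of every row.
\end{definition}

The pairs may be chosen adaptively, their number is not limited, and the rest of the run is
arbitrary. Besides Algorithm~\ref{alg} with any branching rule, this covers algorithms that
start by sorting the arcs, or by computing the assignment bound with the Hungarian method in
the form given in~\cite{Munkres}. Since reversing all arcs is a symmetry of the problem, columns
may be used in place of rows.

\begin{definition}
An input is \emph{trivial} if there is a tour $x$ such that every arc of $x$ is strictly shorter
than every arc outside $x$.
\end{definition}

On such an input $x$ is the unique optimum among all vectors with coordinates in $[0,1]$ that
sum to $n$. In particular, it is the unique optimum of the assignment, 1-arborescence and subtour
elimination relaxations.

\section{Direct type algorithms}
\label{sec:direct}

We use the definitions of~\cite{Bond93} as presented in~\cite{Max18}. Two tours are
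\emph{adjacent} if for some input they are the only optimal tours, that is, if they span an edge
of the polytope $\conv X_n$. A \emph{clique} is a set of pairwise adjacent tours, and $\omega_n$
is the largest size of a clique. The six tours of $X_4$ form a clique~\cite{PR}. The tours of a
subdigraph span a face of $\conv X_n$. The tours through a fixed arc span a face that is affinely
equivalent to $\conv X_{n-1}$ by contraction. Sorting the members of a clique by the successor of
vertex~1, we get
\begin{equation}\label{eq:step}
\omega_n\le(n-1)\,\omega_{n-1}.
\end{equation}

All algorithms considered are exact and branch only on linear comparisons. For fixed $n$ such an
algorithm is a \emph{linear separating tree}. This is a finite rooted binary tree in which each
inner node carries a nonzero vector $B$, the two arcs $d$ leaving it carry the signs
$\sgn d=\pm1$, and each leaf carries a tour. For every chain $B_1d_1\dots B_kd_k\,x$ from the root
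to a leaf, the inequalities $\langle B_i,C\rangle\sgn d_i\ge0$, $i\in[k]$, must imply that $x$ is
optimal for $C$. Tests of identically zero expressions and comparisons with dummy initial values,
such as $\infty$, are not nodes.

An input is \emph{generic} if $\langle B,C\rangle\ne0$ for all nodes $B$. Let $X_B^+$ and $X_B^-$
be the sets of tours returned on the generic inputs that leave $B$ by its positive and its
negative arc. Thus only leaves that some run reaches are counted, and ties are disregarded; we
return to ties in Remark~\ref{rem:ties}. The two outcomes \emph{discard} the sets
\[
R_B^+=X_B^-\setminus X_B^+,\qquad R_B^-=X_B^+\setminus X_B^-.
\]
Define the \emph{defect} of a tree $T$ by
\[
\delta(T)=\max_{B,\,Y}\ \min\{|R_B^+\cap Y|,\ |R_B^-\cap Y|\},
\]
where $B$ ranges over inner nodes and $Y$ over cliques.

\begin{definition}[{\cite[Definition 1.4.2]{Bond93}}]\label{def:first}
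A tree $T$ is of \emph{direct type} if $\delta(T)\le1$.
\end{definition}

The first result of~\cite{Max18} says that Algorithm~\ref{alg} has defect at least 2 for $n=5$.
Since $R_B^+$ and $R_B^-$ are disjoint, always $\delta(T)\le\omega_n/2$. If we fix a largest
clique and descend from the root, each time by an arc that discards at most $\delta(T)$ of its
members, we obtain the clique bound in the form
\begin{equation}\label{eq:height}
\operatorname{height}(T)\ge(\omega_n-1)/\delta(T).
\end{equation}
So a constant or polynomial defect would do little harm to the theory.

For a tour $y$, let $K(y)$ be the cone of inputs for which $y$ is optimal. We say that the $i$-th
comparison of a chain \emph{excludes} $y$ if no $C\in K(y)$ satisfies
$\langle B_i,C\rangle\sgn d_i>0$. The definition of a \emph{``direct type''}
tree~\cite[Definition 1.4.4]{Bond93} imposes two conditions on every chain from the root to a
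leaf $x$. We need only the first:
\begin{itemize}
\item[$(*)$] every tour adjacent to $x$ is excluded by some comparison of the chain.
\end{itemize}

\section{The traveling salesman problem has exponential cliques}
\label{sec:clique}

\begin{theorem}\label{th:clique}
There is a constant $\gamma>0$ such that for every sufficiently large $n$ some digraph $G_n$ on
$[n]$ has at least $2^{\gamma n}$ tours, none of which is contained in the union of two other
tours of $G_n$. These tours form a clique, and
\[
2^{\gamma n}\le\omega_n\le n^22^n .
\]
\end{theorem}

The tours will represent the words of an intersecting code~\cite{CL}. To keep the number of
vertices linear, the code must have a sparse parity-check matrix. We find one by a first moment
argument of the kind introduced by Gallager~\cite{Gal}.

\begin{lemma}\label{lem:code}
For every $k\ge9$ there is a $7k\times8k$ matrix $H$ over $\mathbb F_2$, with at most $42$ ones
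in each column, such that any two nonzero vectors of $\ker H$ have intersecting supports.
\end{lemma}

\begin{proof}
Let each column be the sum of 42 uniformly random unit vectors of $\mathbb F_2^{7k}$, all choices
being independent. Let $p_s$ be the probability that $s$ given columns sum to zero.

Let $1\le s\le k/4$ and put $\theta=3s/k\le3/4$. If $42s$ unit vectors sum to zero, they can be
split into pairs of equal vectors. The number of pairings is
$1\cdot3\cdots(42s-1)\le(21s)^{21s}$, by the inequality of means. Hence $p_s\le\theta^{21s}$ and
\[
\binom{8k}{s}p_s\le\Bigl(\frac{8\mathrm ek}{s}\,\theta^{21}\Bigr)^s
=(24\mathrm e\,\theta^{20})^s<4^{-s}.
\]
So the probability that some nonempty set of at most $k/4$ columns sums to zero is below $1/3$.

Let $s>k/4$. Fourier inversion on $\mathbb F_2^{7k}$ and the symmetry $j\leftrightarrow7k-j$ give
\[
p_s=2^{-7k}\sum_{j=0}^{7k}\binom{7k}{j}\Bigl(1-\frac{2j}{7k}\Bigr)^{42s}
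\le2\cdot2^{-7k}\sum_{j\le7k/2}\binom{7k}{j}\mathrm e^{-3j}
\le2\Bigl(\frac{1+\mathrm e^{-3}}2\Bigr)^{7k}<2\cdot0.525^{7k}.
\]
Disjoint sets of columns are independent, and there are at most $3^{8k}$ pairs of them. So the
probability that two disjoint sets of more than $k/4$ columns both sum to zero is at most
$4\,(3^8\cdot0.525^{14})^k<4\cdot0.8^k<2/3$. With positive probability, therefore, no two disjoint
nonempty sets of columns both sum to zero.
\end{proof}

The next lemma is a version of the standard reductions based on exclusive-or gadgets
(cf.~\cite{Pap}). That set partition polytopes occur as faces of traveling salesman polytopes is
known~\cite{MaxBQP}; we include a proof because we need linear size.

\begin{lemma}\label{lem:part}
Consider a system of equations $\sum_{j\in E}\xi_j=1$ with nonempty sets $E$, in which every
variable occurs and the total number of occurrences is $\sigma$. For every $n\ge5\sigma$ there is
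a digraph on $n$ vertices whose tours are in bijection with the $0/1$ solutions. Each variable
$\xi_j$ has an arc that lies in a tour exactly when $\xi_j=1$.
\end{lemma}

\begin{proof}
For every occurrence $(j,E)$ take a \emph{triple} of vertices, called left, middle and right.
Join the middle vertex to the other two in both directions. Call the remaining $n-3\sigma$
vertices \emph{hubs}, order them cyclically, and assign distinct hubs to the variables and the
equations. Join each hub to the next by the following \emph{routes}.
\begin{itemize}
\item The hub of $\xi_j$ has two routes. One is a single arc. The other passes through all the
triples $(j,E)$ in a fixed order, each from left to right.
\item The hub of $E$ has a route for each $j\in E$, passing through the triple $(j,E)$ from right
to left.
\item An unassigned hub has one route, a single arc.
\end{itemize}
A middle vertex has only two neighbors, so a tour passes straight through each triple in one of
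the two directions. It can then leave the triple only along the route by which it entered. Hence
a tour amounts to a choice of one route at every hub such that each triple is visited exactly
once. Put $\xi_j=1$ if the single arc is chosen at the hub of $\xi_j$, and $\xi_j=0$ otherwise.
The triple $(j,E)$ is visited exactly once if and only if the choice of route $j$ at the hub of
$E$ is equivalent to $\xi_j=1$. This gives the bijection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clique}]
Take $H$ from Lemma~\ref{lem:code}, so that $|\ker H|\ge2^k$. Introduce the partial sums in each
equation of $Hu=0$ as new unknowns. This gives $O(k)$ binary unknowns and $O(k)$ constraints, each
on at most three unknowns, whose solutions are in bijection with $\ker H$.

For each unknown $w$ take variables $\xi_{w,0},\xi_{w,1}$ and the equation
$\xi_{w,0}+\xi_{w,1}=1$. For each constraint take one variable $\eta_\rho$ for every assignment
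$\rho$ of its unknowns that satisfies it, and the equations
\[
\xi_{w,1-b}+\sum_{\rho:\ \rho(w)=b}\eta_\rho=1
\qquad(w\text{ in the constraint},\ b\in\{0,1\}).
\]
They say that exactly one $\eta_\rho$ equals 1 and that this $\rho$ agrees with the values
selected by the variables $\xi$. So the $0/1$ solutions are in bijection with $\ker H$, and
$\sigma=O(k)$. For large $n$ we can apply Lemma~\ref{lem:part} with $k\ge\gamma n$, where
$\gamma>0$ is an absolute constant. Let $G_n$ be the resulting digraph.

Let $y,y',y''$ be tours of $G_n$ with $y\ne y'$ and $y\ne y''$, and let $u,u',u''$ be their kernel
vectors. The supports of $u+u'$ and $u+u''$ share a coordinate $w$. The arc of the variable
$\xi_{w,u_w}$ lies in $y$ but in neither $y'$ nor $y''$. Thus $y\not\subseteq y'\cup y''$. In
particular, if the arcs of two tours of $G_n$ get length 0 and all other arcs get length 1, then
only these two tours are optimal. So the tours of $G_n$ form a clique.

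The upper bound is the known consequence of dynamic programming~\cite{HK,BM}; we give a direct
argument, similar to one in~\cite{BN}. Let $Y$ be a clique with $|Y|\ge2$, and traverse its tours
from vertex~1 back to vertex~1. The \emph{state} of a tour at a given step consists of the set of
visited vertices and the current vertex. Two members of $Y$ that pass through the same state have
the same part before it or the same part after it. Otherwise exchanging these parts would give two
other tours with the same sum, contrary to adjacency. It follows that all members of $Y$ through a
state share the part before it, in which case we call the state \emph{early}, or they all share
the part after it. The initial state is early and the final state is not. So every member of $Y$
has an early state followed by a state that is not early, and it is determined by this pair of
states. There are at most $n^22^n$ pairs of consecutive states.
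\end{proof}

\section{Algorithms that begin with reduction are far from direct}
\label{sec:first}

For $n\ge10$ put
\[
D_n=\max\Bigl\{2,\ \frac{\omega_{n-6}-1}{n-6}\Bigr\}.
\]

\begin{theorem}\label{th:first}
Let $n\ge10$, and let $T$ be the tree of an algorithm for $X_n$ that begins with reduction. Then
$\delta(T)\ge D_n$. In particular, $T$ is not of direct type,
\[
\frac{\omega_n}{2n^7}\le\delta(T)\le\frac{\omega_n}{2},
\qquad\text{and}\qquad\delta(T)=2^{\Theta(n)}.
\]
\end{theorem}

Thus the right-hand side of~\eqref{eq:height} is less than $2n^7$ for all these algorithms, and
replacing 1 in Definition~\ref{def:first} by a function $2^{o(n)}$ admits none of them for large
$n$.

As in~\cite{Max18}, tours will be discarded because comparisons within rows show that an exchange
of a few arcs shortens them. We first build a large clique whose members are all exposed to one
of two such exchanges.

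\begin{lemma}\label{lem:two}
Let $n\ge10$ and let $a,b,s,p,q,r,t\in[n]$ be distinct. There is a clique
$Y_1\cup Y_2\subseteq X_n$ with $|Y_1|,|Y_2|\ge D_n$ such that every tour of $Y_i$ contains the
path $P_i$, where
\[
P_1=(r,b,t,a,q,s,p),\qquad P_2=(r,a,t,b,p,s,q).
\]
\end{lemma}

\begin{proof}
Put $m=n-6$. We first find a clique $Y\subseteq X_m$, a vertex $v$ and a partition
$[m]\setminus\{v\}=J_1\cup J_2$ such that, for each $i$, at least $D_n$ tours $y\in Y$ have
$y(v)\in J_i$.

If $D_n=2$, take the six tours containing the path $(4,5,\dots,m)$. They form a clique because
$X_4$ does. Put $v=m$ and $J_1=\{1\}$.

Otherwise take a largest clique $Y$. Let $f(v)$ be a most frequent successor of $v$ in $Y$, and
let $N_v$ be the number of $y\in Y$ with $y(v)\ne f(v)$. Distinct tours differ at three or more
vertices, so at most one member of $Y$ differs from $f$ at fewer than two. Hence
$N_v\ge2(\omega_m-1)/m$ for some $v$. List the other vertices by nonincreasing frequency as
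successors of $v$, and put them alternately into $J_1$ and $J_2$. Each part accounts for at least
$N_v/2\ge D_n$ tours.

Now identify the $m-1$ vertices other than $v$ with the vertices of $[n]$ outside $P_1$, and call
them \emph{outer}. Let $F$ be the digraph on $[n]$ formed by all arcs between outer vertices, all
arcs from outer vertices to $r$, the arcs of $P_1\cup P_2$, the arcs from $p$ to $J_1$, and the
arcs from $q$ to $J_2$. A tour of $F$ can enter the seven remaining vertices only at $r$, so it
visits them along a Hamiltonian path of $P_1\cup P_2$ starting at $r$. The arcs of $P_1\cup P_2$
are
\[
r\to a,b;\quad a\to t,q;\quad b\to t,p;\quad t\to a,b;\quad p\to s;\quad q\to s;\quad s\to p,q.
\]
A path beginning with $r,b,p$ continues to $s,q$ and cannot be extended. A Hamiltonian path
beginning with $r,b,t$ must be $P_1$. Symmetrically, one beginning with $r,a$ must be $P_2$.

Consequently the tours of $F$ arise from those of $X_m$ by replacing an arc $(u,v)$ with $(u,r)$,
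and an arc $(v,u)$ with $P_1$ followed by $(p,u)$ if $u\in J_1$, or with $P_2$ followed by $(q,u)$
if $u\in J_2$. This replacement is an injective linear map. It carries $\conv X_m$ onto a face of
$\conv X_n$, and the image of $Y$ is the required clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:first}]
\emph{Choice of the node.} Call the rows $4,\dots,9$ \emph{special}, and put
\[
\mu(4)=\mu(5)=1,\qquad\mu(6)=\mu(7)=2,\qquad\mu(8)=\mu(9)=3.
\]
Order the arcs by rows and, within a row, by columns, except that in a special row $i$ the arc
$(i,\mu(i))$ is moved to the front. Denote this order by $\prec$. For a special row $i$, the set
$A_i=\{(i,1),(i,2),(i,3)\}$ is an interval of $\prec$.

Run the algorithm on a generic input whose entries increase along $\prec$, and consider the
initial comparisons from Definition~\ref{def:red}. At any moment, call an inequality between two
entries \emph{known} if it follows by transitivity from the outcomes so far. Since $A_i$ is an
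interval, the known inequalities within $A_i$ follow from the comparisons within $A_i$ alone.
Call a special row $i$ \emph{settled} once $(i,\mu(i))$ is known to be the shortest arc of $A_i$.
Every special row becomes settled, and one comparison settles at most one row.

Let $B$ be the comparison that settles the last special row, say row $r$. It compares two arcs
$(r,a),(r,b)\in A_r$ whose order was not known before. Let $s$ be the third element of
$\{1,2,3\}$. Among the five special rows already settled choose $p,q,t$ with $\mu(p)=a$,
$\mu(q)=b$ and $\mu(t)=s$. Every generic input that reaches $B$ satisfies
\begin{equation}\label{eq:known}
c_{pa}<c_{ps},\qquad c_{qb}<c_{qs},\qquad c_{ts}<c_{ta},\qquad c_{ts}<c_{tb}.
\end{equation}
We may assume that the positive arc of $B$ corresponds to $c_{rb}>c_{ra}$. Take $Y_1,Y_2$ from
Lemma~\ref{lem:two}, and let $y\in Y_1$.

\emph{The tour $y$ is not in $X_B^+$.} Replacing $P_1$ by $(r,a,q,b,t,s,p)$ turns $y$ into a tour
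$y'$ with
\begin{equation}\label{eq:diff}
\langle y-y',C\rangle=(c_{rb}-c_{ra})+(c_{ta}-c_{ts})+(c_{qs}-c_{qb}).
\end{equation}
By~\eqref{eq:known}, this is positive for every generic input that leaves $B$ by the positive arc.

\emph{The tour $y$ is in $X_B^-$.} The inequalities known on $A_r$ before $B$ form a partial order
in which $(r,a)$ and $(r,b)$ are incomparable. Extend it to a linear order with $(r,b)$ before
$(r,a)$, and rearrange the interval $A_r$ of $\prec$ accordingly. The resulting order $\prec'$
agrees with $\prec$ on all pairs compared before $B$. Hence any generic input that increases along
$\prec'$ reaches $B$ and leaves it by the negative arc.

We claim that $y$ is the only tour $z$ with $(i,z(i))\preceq'(i,y(i))$ for all $i$. The function
$\varphi(j)=\max\{j,3\}$ of the column index does not decrease along $\prec'$ in any row. So
$\varphi(z(i))\le\varphi(y(i))$ for all $i$. Both sides have the same sum over $i$, and therefore
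$z(i)=y(i)$ whenever $y(i)>3$. Thus $z$ contains the three paths that remain when $(r,b)$, $(t,a)$
and $(q,s)$ are removed from $y$. Three paths can be joined into a tour in two ways, so $z=y$ or
$z=y'$. But $y'$ contains the arc $(r,a)\succ'(r,b)$. This proves the claim.

Let $\nu(i,j)\in[n(n-1)]$ be the position of $(i,j)$ in $\prec'$, and put
\[
c_{ij}=2i+\frac{\nu(i,j)}{n^3}+
\begin{cases}0,&(i,j)\preceq'(i,y(i)),\\ 1,&(i,j)\succ'(i,y(i)).\end{cases}
\]
These numbers strictly increase along $\prec'$. The length of $y$ is less than $n(n+1)+1$, and by
the claim every other tour is longer than $n(n+1)+1$. A small perturbation preserves these
properties and makes the input generic. Hence $y\in X_B^-$.

We have shown that $Y_1\subseteq R_B^+$. Interchanging $a$ with $b$ and $p$ with $q$
preserves~\eqref{eq:known} and interchanges $P_1$ with $P_2$, so the same argument gives
$Y_2\subseteq R_B^-$. Therefore $\delta(T)\ge D_n$. Finally,
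$D_n\ge\omega_{n-6}/(2n)\ge\omega_n/(2n^7)$ by~\eqref{eq:step}, and Theorem~\ref{th:clique} gives
$\delta(T)=2^{\Theta(n)}$.
\end{proof}

For Algorithm~\ref{alg} the node $B$ is the comparison of $c_{91}$ with $c_{93}$, which lies at
depth less than $8n$.

\begin{remark}\label{rem:ties}
In~\cite{Max18} inputs with ties also contribute to the sets $X_B^\pm$. Theorem~\ref{th:first}
remains true under that convention for Algorithm~\ref{alg}, and whenever the initial comparisons
rank equal entries of a row by their column index. Only the positivity of~\eqref{eq:diff} needs
checking. Comparisons within row $i$ now order the pairs $(c_{ij},j)$ lexicographically. So the
three differences in~\eqref{eq:diff} are nonnegative, and they can all vanish only if $a<b$,
$s<a$ and $b<s$, which is impossible. The argument for $Y_2$ is symmetric.
\end{remark}

\section{Algorithms that are fast on trivial inputs are far from ``direct''}
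\label{sec:second}

In this section we absorb the sign $\sgn d_i$ into $B_i$, so that each comparison of a chain has
the form $\langle B,C\rangle>0$. The following criterion plays the role of Lemma~1
in~\cite{Max18}.

\begin{lemma}\label{lem:farkas}
If the comparison $\langle B,C\rangle>0$ excludes a tour $y$, then
\begin{equation}\label{eq:cone}
B=\sum_{z\in X_n\setminus\{y\}}\lambda_z(y-z),
\end{equation}
where the $\lambda_z$ are nonnegative and not all zero. In particular, the matrix $B$ has zero
column sums and at least three positive entries.
\end{lemma}

\begin{proof}
The cone $K(y)$ is given by the inequalities $\langle y-z,C\rangle\le0$, and by assumption they
imply $\langle B,C\rangle\le0$. Farkas' lemma gives~\eqref{eq:cone}, and some $\lambda_z$ is
positive because $B\ne0$. Every $y-z$ has zero column sums. On the arcs of $y$ all terms are
nonnegative, and a term with $\lambda_z>0$ is positive on at least three of these arcs.
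\end{proof}

\begin{theorem}\label{th:second}
For every sufficiently large $n$ there is a nonempty open cone of trivial inputs with the
following property. If a linear separating tree for $X_n$ makes $k$ comparisons on an input from
this cone, then at least $2^{\gamma n}-1-k$ tours adjacent to the output are excluded by none of
them. In particular, every ``direct type'' algorithm makes at least $2^{\gamma n}-1$ comparisons
on each of these inputs.
\end{theorem}

\begin{proof}
Let $Z$ be the set of tours of $G_n$, and fix $x\in Z$. Consider the inputs for which every arc of
$x$ is strictly shorter than every other arc, and every tour of $Z$ is strictly shorter than every
tour outside $Z$. They form an open cone. It contains the input with lengths 0 on $x$, 1 on the
other arcs of $G_n$, and $n+1$ elsewhere.

Let $C^*$ lie in this cone. The output on $C^*$ is $x$, and all other members of $Z$ are adjacent
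to $x$. It suffices to show that a comparison $B$ of the chain of $C^*$ excludes at most one
member of $Z$. Note that $\langle B,C^*\rangle\ge0$.

Suppose that $B$ excludes distinct $y,y'\in Z$, and write $B$ in the form~\eqref{eq:cone} for $y$.
For an arc $e\in y\setminus y'$ this gives $B_e=\sum_{z\not\ni e}\lambda_z$. The corresponding
representation for $y'$ gives $B_e\le0$. Hence every $z$ with $\lambda_z>0$ contains
$y\setminus y'$, that is, $y\subseteq y'\cup z$. By Theorem~\ref{th:clique}, no such $z$ belongs
to $Z$. So each of them is longer than $y$ under $C^*$, and
\[
\langle B,C^*\rangle=\sum_z\lambda_z\langle y-z,C^*\rangle<0,
\]
a contradiction.
\end{proof}

Thus no algorithm that makes $2^{o(n)}$ comparisons on trivial inputs is of ``direct type'' for
large $n$. This includes every branch and bound or branch and cut method that first solves one of
the relaxations named in Section~\ref{sec:alg} with $2^{o(n)}$ linear comparisons and stops if the
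solution is a tour.

For condition $(*)$ the order $2^{\Theta(n)}$ is exact. Dynamic programming~\cite{HK} makes
$O(n^22^n)$ comparisons, and every tour $y$ other than its output has an initial segment that
loses a comparison to another path with the same vertex set and the same ends. That comparison is
$\langle y-z,C\rangle>0$ for some tour $z$, so it excludes $y$.

It remains to examine Algorithm~\ref{alg} itself, for which $(*)$ fails completely.

\begin{theorem}\label{th:all}
Let $n\ge4$. Algorithm~\ref{alg} makes $O(n^3)$ comparisons on every trivial input. Moreover, let
$d_{ij}=(j-i)\bmod n$. On any input with $|c_{ij}-d_{ij}|<1/4$ for all $i\ne j$, none of its
comparisons excludes any tour.
\end{theorem}

\begin{proof}
Consider a trivial input with optimal tour $x$. The first row reduction produces the entries
$m_{ij}=c_{ij}-c_{i\,x(i)}$ and sets $\mathit{sum}=\langle x,C\rangle$. The entries on the arcs of
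$x$ are identically zero, and all others are positive. So the column reduction changes nothing,
step~3 selects an arc of $x$, and the arc forbidden in step~4 is not in $x$.

By induction, the first $n-2$ calls are nested and in each of them $\mathit{Arcs}\subseteq x$.
These arcs form $\ell\ge3$ paths, counting single vertices. The rows of $M$ are the last vertices
of the paths and the columns are the first vertices. The entry from the end of a path to its own
beginning is $\infty$, and all other entries are the $m_{ij}$. Every row and column has exactly
one zero, so further reductions change nothing. The last of these calls records $x$.

Each of the $n-2$ calls then executes step~5. In the resulting call the reduction increases
$\mathit{sum}$ by the penalty of the forbidden zero, and the call ends at step~2. There are
$2(n-2)$ calls in all, each with $O(n^2)$ comparisons.

The inputs in the second assertion are trivial, with $x=(1,2,\dots,n)$. By the description above,
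the run contains comparisons of three kinds. We apply Lemma~\ref{lem:farkas} to each.

\emph{An entry of $M$ is compared with another entry or with zero.} Each entry involved is an
entry of $C$ or a difference of two entries of $C$. Indeed, row reduction preserves this form, and
a nonzero column minimum is subtracted only in a call from step~5, after the last comparison
involving that column. So $B$ has at most two positive entries.

\emph{The value $\mathit{sum}$ is compared with a finite $\mathit{lopt}$.} Their difference is a
penalty, that is, a sum of two entries $m_{ij}$. Again $B$ has at most two positive entries.

\emph{Two penalties are compared.} Number the $\ell$ paths cyclically along $x$, and let the
$h$-th path go from $\alpha_h$ to $\beta_h$. The zeros are $(\beta_h,\alpha_{h+1})$. Since
$|m_{ij}-(d_{ij}-1)|<1/2$, the finite entries of a row or column are ordered as the $d_{ij}$ are.
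Hence the penalty of the $h$-th zero is
\[
(c_{\beta_h\alpha_{h+2}}-c_{\beta_h\alpha_{h+1}})
+(c_{\beta_{h-1}\alpha_{h+1}}-c_{\beta_{h-1}\alpha_h}).
\]
As $\ell\ge3$, the coefficients of this form sum to $1$ in column $\alpha_{h+2}$, to $-1$ in
column $\alpha_h$, and to $0$ in the other columns. So the difference of the penalties of two
distinct zeros has a nonzero column sum.

In all three cases Lemma~\ref{lem:farkas} shows that no tour is excluded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bond83} V.\,A.~Bondarenko, Nonpolynomial lower bounds for the complexity of the
traveling salesman problem in a class of algorithms, \emph{Autom. Remote Control} 44:9 (1983),
1137--1142.

\bibitem{Bond93} V.\,A.~Bondarenko, Doctoral dissertation, 1993 (in Russian). The definitions
are quoted from~\cite{Max18}.

\bibitem{BM} V.\,A.~Bondarenko, A.\,N.~Maksimenko, \emph{Geometric Constructions and Complexity
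in Combinatorial Optimization}, LKI, Moscow, 2008 (in Russian).

\bibitem{BN} V.\,A.~Bondarenko, A.\,V.~Nikolaev, On the skeleton of the pyramidal tours polytope,
arXiv:1710.06286.

\bibitem{CL} G.~Cohen, A.~Lempel, Linear intersecting codes, \emph{Discrete Math.} 56 (1985),
35--43.

\bibitem{Gal} R.\,G.~Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{HK} M.~Held, R.\,M.~Karp, A dynamic programming approach to sequencing problems,
\emph{J. SIAM} 10 (1962), 196--210.

\bibitem{Little} J.\,D.\,C.~Little, K.\,G.~Murty, D.\,W.~Sweeney, C.~Karel, An algorithm for the
traveling salesman problem, \emph{Oper. Res.} 11 (1963), 972--989.

\bibitem{Max14} A.\,N.~Maksimenko, Characteristics of complexity: clique number of a polytope
graph and rectangle covering number, \emph{Model. Anal. Inform. Sist.} 21:5 (2014), 116--130
(in Russian).

\bibitem{MaxBQP} A.\,N.~Maksimenko, A special role of Boolean quadratic polytopes among other
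combinatorial polytopes, arXiv:1408.0948.

\bibitem{Max18} A.\,N.~Maksimenko, Branch and bound algorithm for the traveling salesman problem
is not a direct type algorithm, \emph{Model. Anal. Inform. Sist.} 27:1 (2020), 72--85
(in Russian); arXiv preprint, November 2018.

\bibitem{Munkres} J.~Munkres, Algorithms for the assignment and transportation problems,
\emph{J. SIAM} 5 (1957), 32--38.

\bibitem{Nik} A.\,V.~Nikolaev, On 1-skeleton of the polytope of pyramidal tours with step-backs,
arXiv:2202.03011.

\bibitem{PR} M.\,W.~Padberg, M.\,R.~Rao, The travelling salesman problem and a class of polyhedra
of diameter two, \emph{Math. Program.} 7 (1974), 32--45.

\bibitem{Pap} C.\,H.~Papadimitriou, The adjacency relation on the traveling salesman polytope is
NP-complete, \emph{Math. Program.} 14 (1978), 312--324.

\end{thebibliography}

\end{document}
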